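# Doubly-Anchored Robust Classification via Importance Weighting: One, Two, or Three Tuning Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the zero–one loss, Distributionally Robust Optimization (DRO) over one $\phi$-divergence ball is solved by ordinary risk minimization. We ask what solves it over the doubly-anchored ambiguity set of Kepplinger and Vidyashankar, which intersects a source ball with a target ball. The robust classifier minimizes an importance-weighted risk, and we determine, for every pair of analytic generators with positive curvature, how many tuning parameters the weights require. The number is one for Cressie–Read divergences of the same order, two for Cressie–Read divergences of different orders, and three in every other case. If $d$ is this number, then finding an $\varepsilon$-optimal robust classifier takes $\Theta(\varepsilon^{-d/2})$ weighted fits in the worst case, under bounded overlap and with risks bounded away from zero and one. Flattened and square-root interpolated weights therefore solve the KL/KL and Hellinger/Hellinger problems exactly. No path of weights solves the KL/Hellinger problem, whose exact weights are averages over segments of the Lambert-$W$ path. The classification also identifies all pairings that admit a single-ball representation.

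**Keywords:** domain adaptation, distributionally robust optimization, $\phi$-divergence, Cressie–Read family, importance weighting, oracle complexity

## 1. Introduction

Importance weighting and Distributionally Robust Optimization (DRO) are two standard responses to distribution shift. The first reweights source examples by a function of the target-to-source likelihood ratio $\varrho$, usually chosen from a one-parameter path such as $\varrho^\alpha$. The second minimizes the largest risk over a set of plausible laws. In classification, DRO over one $\phi$-divergence ball does not change the decision, because the worst-case error is a nondecreasing function of the error at the center (Hu et al., 2018).

Kepplinger and Vidyashankar (2026), henceforth KV, intersect a ball around the source law with a ball around a target reference. They study three pairings of the Kullback–Leibler (KL) divergence and the squared Hellinger distance (HD). Each pairing yields a *loss-aware* robust risk. Deleting the loss from the adversary's response also yields a *structural* path of importance weights. KV prove finite-sample guarantees for the structural path and treat the loss-aware problem by a separate iteration.

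We ask whether the structural path already contains the robust classifier and, when it does not, how large a family of weights is needed. We make three contributions.

First, we show that the robust zero–one classifier minimizes an importance-weighted risk whose weight is an average of the adversary's responses. For KL/KL and HD/HD, this weight lies on the structural path. For KL/HD, we compute it in closed form and show that it leaves the Lambert-$W$ path whenever both multipliers are positive.

Second, in our main result (Theorem 8), we classify all analytic pairings by the number of tuning parameters they require. This number is one, two, or three, and the first two cases characterize the Cressie–Read family. It follows that the single-ball representation found by KV holds for Cressie–Read pairs of equal order and for no other analytic pairing.

Third, we show that the same number $d$ fixes the cost of robust classification. A grid of $O(\varepsilon^{-d/2})$ weighted fits suffices for accuracy $\varepsilon$. No deterministic procedure improves this order in the worst case, even with arbitrary and adaptively chosen weights.

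The first two results need neither a bounded likelihood ratio nor any structure on the hypothesis class. Bounded overlap enters only in the upper bound on the number of fits.

### 1.1 Example: a two-stratum toy model

Suppose two covariate strata have source masses $(4/5,1/5)$ and target masses $(1/5,4/5)$. Let classifiers $h_1,h_2,h_3$ have stratum error rates $(0.1,0.5)$, $(0.25,0.25)$ and $(0.5,0.1)$. Then $h_1$ is optimal over every source-centered ball, and $h_3$ is optimal over every target-centered ball.

Now intersect the two KL balls of radius $\log(5/4)+0.001$. The weight $\varrho^{1/2}$ produces a law $P_{1/2}$ with equal stratum masses, whose divergence from either anchor is $\log(5/4)$. The average of the two divergences of any $Q$ equals $D_{\rm KL}(Q\Vert P_{1/2})+\log(5/4)$. By Pinsker's inequality, the robust error of $h_2$ is at most $0.25+\sqrt{0.0005}<0.28$, while those of $h_1$ and $h_3$ are at least $0.3$.

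The intersection thus selects a classifier that neither ball selects, and tempered weighting finds it. With two strata, a weight is a single number up to scale, so one parameter always suffices. With more strata, a path is a small subset of the possible weights.

### 1.2 Setup and assumptions

Let $P_S$ be the source law of $(X,Y)$, and let $P_T^\circ=P_T^X\otimes P_S^{Y\mid X}$ be the target reference. The ratio $\varrho=dP_T^\circ/dP_S$ is a function of $x$. We write $\mathbb E$ for expectation under $P_S$ and put $L_h(x,y)=\mathbf 1\{h(x)\ne y\}$. For a density $r$ relative to $P_S$, let
$$D_S(r)=\mathbb E\,\phi_S(r),\qquad D_T(r)=\mathbb E[\varrho\,\phi_T(r/\varrho)].$$
The robust risk is
$$\Psi(h)=\sup\{\mathbb E[rL_h]:\ r\ge0,\ \mathbb Er=1,\ D_S(r)\le\rho_S,\ D_T(r)\le\rho_T\}.$$
Appendix A shows that allowing singular adversaries leaves this value unchanged whenever $h$ has positive source error.

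**Assumption 1 (Analytic generators).** Each generator $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, vanishes at $1$, and is real analytic with $\phi''>0$ on $(0,\infty)$.

**Assumption 2 (Equivalence and strict feasibility).** Almost surely $0<\varrho<\infty$. There are a density $\bar r>0$ and a number $s>0$ with $D_S(\bar r)\le\rho_S-s$ and $D_T(\bar r)\le\rho_T-s$.

Both assumptions hold throughout. A *pairing* is a choice of $(\phi_S,\phi_T)$, and an *instance* is a choice of anchors and radii.

Put $\ell_k(t)=(t^k-1)/k$ and $\ell_0=\log$. We call $\phi$ a *power generator of exponent $k$* if $\phi'$ is a positive multiple of $\ell_k$. These are the generators of Cressie and Read (1984). The exponents $1,0,-1/2,-1$ give Pearson's $\chi^2$, KL, HD and reverse KL. The Jensen–Shannon, Jeffreys and triangular generators satisfy Assumption 1 but are not powers. Define
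$$d=\begin{cases}1&\text{if }\phi_S,\phi_T\text{ are powers with the same exponent},\\ 2&\text{if they are powers with different exponents},\\ 3&\text{otherwise}.\end{cases}$$

A *weight map* is a measurable $g:(0,\infty)\to(0,\infty)$ with $\mathbb Eg(\varrho)<\infty$. Its risk is $R_g(h)=\mathbb E[g(\varrho)L_h]/\mathbb Eg(\varrho)$. The source risk is $R_S(h)=\mathbb EL_h$.

**Definition 1 (Tuning dimension).** Weight maps $\{g_\xi:\xi\in\Xi\}$, $\Xi\subseteq\mathbb R^m$, form an *$m$-parameter family* if $\xi\mapsto g_\xi(u)$ is locally Lipschitz for every $u$. The family is *exact* for an instance if, for every class $\mathcal H$ on which $\Psi$ attains a minimum below one, some $R_{g_\xi}$ attains its minimum on $\mathcal H$ and all its minimizers minimize $\Psi$. The *tuning dimension* of a pairing is the least $m$ such that every instance has an exact $m$-parameter family.

The family may depend on the anchors and radii, but not on $\mathcal H$. When the minimum of $\Psi$ is one, every classifier in $\mathcal H$ is optimal.

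## 2. Related Literature

For one ball, the worst-case probability of an event depends only on its nominal probability (Jiang and Guan, 2016). Hu et al. (2018, Theorem 1) show that the worst-case zero–one risk is nondecreasing in the nominal risk, so one ball has tuning dimension zero. Aigner-Horev et al. (2026) use this scalar reduction to obtain nearly sharp sample complexities for Cressie–Read balls. The example above shows that the reduction fails for an intersection.

Intersections of ambiguity sets are used for data fusion by Taskesen et al. (2021) and Şen et al. (2026), among others. Our starting point is KV, who prove the dual representation used below. They also write the KL/KL and HD/HD robust risks as minima over a path of single balls. Exactness of those two paths can be deduced by combining their identity with the theorem of Hu et al. To our knowledge, the classification and the lower bounds proved here are new.

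The one-parameter weights that arise are the power means of Kimura and Hino (2022). They include flattening (Shimodaira, 2000) and the relative density ratio (Yamada et al., 2013). Their barycentric role is due to Amari (2007), and Nielsen (2025) studies intersections of the corresponding spheres. Amari (2009) characterizes the same divergences by a Bregman property. Our characterization assumes no identity between divergences and distinguishes equal from unequal orders. Table 1 summarizes the outcome.

| Pairing | Tuning dimension | Exact weights | Weighted fits |
|---|---|---|---|
| One source ball | 0 | $1$ | $1$ |
| KL/KL | 1 | $\varrho^\alpha$ | $\Theta(\varepsilon^{-1/2})$ |
| HD/HD | 1 | $(1-\alpha+\alpha\sqrt\varrho)^2$ | $\Theta(\varepsilon^{-1/2})$ |
| $\chi^2/\chi^2$ | 1 | $\varrho/\{(1-\alpha)\varrho+\alpha\}$ | $\Theta(\varepsilon^{-1/2})$ |
| KL/HD | 2 | Equation (8) | $\Theta(\varepsilon^{-1})$ |
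| Jensen–Shannon on either side | 3 | Equation (4) | $\Theta(\varepsilon^{-3/2})$ |

*Table 1: Weights that reproduce the robust classifier. The first row is due to Hu et al. (2018). The last column is in the sense of Theorem 10.*

Several ingredients of our proofs have precedents. Bertsimas and Sim (2003) exploit the fact that a robust dual objective is linear in binary variables. Słowik and Bottou (2022) relate DRO over subpopulations to data rebalancing. Goyal and Ravi (2013) minimize low-rank quasi-concave functions through a grid of linear problems. The exponent $d/2$ is the classical one for polyhedral approximation of a curved convex surface (Dudley, 1974; Bronshtein and Ivanov, 1975). Our main task is to determine the number of directions in which the robust risk curves.

## 3. Exact bridge weights

### 3.1 The dual under the zero–one loss

For $\lambda=(\lambda_S,\lambda_T)\in\mathbb R_+^2$, let
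$$\Gamma_\lambda(a;u)=\sup_{r\ge0}\{ar-\lambda_S\phi_S(r)-\lambda_Tu\,\phi_T(r/u)\},$$
with $0\cdot\infty=0$. Under our assumptions, Theorem 1 of KV states that
$$\Psi(h)=\min_{\theta=(\lambda,\eta)\in\mathbb R_+^2\times\mathbb R}f_h(\theta),\qquad f_h(\theta)=\lambda_S\rho_S+\lambda_T\rho_T+\eta+\mathbb E\,\Gamma_\lambda(L_h-\eta;\varrho),\tag{1}$$
and that the minimum is attained. The function $f_h$ is convex.

Let $I_S,I_T$ be the ranges of $\phi_S',\phi_T'$ on $(0,\infty)$. These are open intervals containing $0$. For $\lambda\ne0$ and $a\in I_\lambda:=\lambda_SI_S+\lambda_TI_T$, the *response* $r_\lambda(a;u)$ is the unique solution of
$$\lambda_S\phi_S'(r)+\lambda_T\phi_T'(r/u)=a.\tag{2}$$
Put $r_\lambda(a;u)=0$ for $a\le\inf I_\lambda$. Then $\partial_a\Gamma_\lambda=r_\lambda$ for $a<\sup I_\lambda$, while $\Gamma_\lambda=\infty$ for $a>\sup I_\lambda$. Monotonicity in (2) gives
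$$\min(1,u)\,r_\lambda(a;1)\le r_\lambda(a;u)\le\max(1,u)\,r_\lambda(a;1).\tag{3}$$
Testing the supremum at $\bar r$ shows that $\Gamma_\lambda(0;\varrho)\le0$ is integrable. Since $\mathbb E\varrho=1$, inequality (3) then justifies differentiation in $a$ under the expectation for $a<\sup I_\lambda$.

Call $\theta$ *regular* if $\lambda\ne0$ and both $-\eta$ and $1-\eta$ lie in $I_\lambda$. For regular $\theta$, put $r_j(u)=r_\lambda(j-\eta;u)$ for $j=0,1$, and define
$$w_\theta(u)=\Gamma_\lambda(1-\eta;u)-\Gamma_\lambda(-\eta;u)=\int_{-\eta}^{1-\eta}r_\lambda(a;u)\,da.\tag{4}$$
This is a weight map by (3). Because $L_h$ is binary,
$$f_h(\theta)=c(\theta)+\mathbb E[w_\theta(\varrho)L_h],\qquad c(\theta)\ge s(\lambda_S+\lambda_T).\tag{5}$$
Here $c(\theta)$ is the dual objective at zero loss, and its lower bound follows by testing at $\bar r$.

**Lemma 2 (Regularity of the multipliers).** *If $R_S(h)>0$ and $\Psi(h)<1$, then every minimizer of $f_h$ is regular. At any regular minimizer,*
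$$\mathbb E[r_1(\varrho)L_h]=\Psi(h),\qquad \mathbb E[r_0(\varrho)(1-L_h)]=1-\Psi(h).$$

**Proof.** Let $\theta$ be a minimizer. If $\lambda=0$, finiteness forces $\eta\ge1$, so $f_h(\theta)\ge1$. Hence $\lambda\neq0$, and finiteness gives $1-\eta\le\sup I_\lambda$.

Where this inequality is strict, $\partial_\eta f_h=1-\mathbb E\,r_\lambda(L_h-\eta;\varrho)$. By monotone convergence, this derivative tends to $-\infty$ as $1-\eta\uparrow\sup I_\lambda$. Convexity therefore excludes a minimum at that boundary. Thus $1-\eta<\sup I_\lambda$ and $\mathbb E\,r_\lambda(L_h-\eta;\varrho)=1$.

Next put $\theta_v=(v\lambda,\,1-v(1-\eta))$ for $v>0$. Since $\Gamma_{v\lambda}(va;u)=v\Gamma_\lambda(a;u)$,
$$f_h(\theta_v)-1=v\Big[\lambda_S\rho_S+\lambda_T\rho_T+\eta-1+\mathbb E\,\Gamma_\lambda\Big(1-\eta-\frac{1-L_h}{v};\varrho\Big)\Big].$$
The derivative vanishes at $v=1$, which gives $\mathbb E[r_\lambda(-\eta;\varrho)(1-L_h)]=1-\Psi(h)$. This is positive, so $-\eta>\inf I_\lambda$. Both stationarity equations hold at any regular minimizer, and they give the stated identities. ∎

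**Theorem 3 (Reweighting representation).** *Let $h^\star$ minimize $\Psi$ over $\mathcal H$, with $R_S(h^\star)>0$ and $\Psi(h^\star)<1$. Let $\theta$ minimize $f_{h^\star}$. Then, for every $h\in\mathcal H$,*
$$1\le\frac{\Psi(h)}{\Psi(h^\star)}\le\frac{R_{w_\theta}(h)}{R_{w_\theta}(h^\star)}.\tag{6}$$
*Consequently, $\{w_\theta:\theta\text{ regular}\}$ is exact for every instance.*

**Proof.** By (1), (5) and Lemma 2,
$$c(\theta)+\mathbb E[w_\theta(\varrho) L_{h^\star}]=\Psi(h^\star)\le\Psi(h)\le c(\theta)+\mathbb E[w_\theta(\varrho) L_h].$$
Since $c(\theta)\ge0$, this gives (6). Hence $h^\star$ minimizes $R_{w_\theta}$, and every minimizer of $R_{w_\theta}$ minimizes $\Psi$. In the remaining case $R_S(h^\star)=0$, the minimizers of any weighted risk are the classifiers with zero source error, and these have $\Psi=0$. ∎

**Remark (Transfer of risk bounds).** If $\hat h$ minimizes an estimate of $R_{w_\theta}$ with uniform error $\varepsilon_n$, then (6) gives $\Psi(\hat h)\le\Psi(h^\star)\{1+2\varepsilon_n/R_{w_\theta}(h^\star)\}$. KV (Section 4) bound such errors uniformly along their structural paths. By Proposition 4 below, their fitted KL/KL and HD/HD paths therefore contain nearly optimal classifiers for the loss-aware problem.

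### 3.2 Power geometries

We parameterize the regular multipliers by $\omega=(\alpha,q,t)\in\Omega=[0,1]\times(0,1)\times(0,\infty)$. Define $\theta(\omega)$ by
$$\lambda=\nu\Big(\frac{1-\alpha}{\phi_S''(t)},\frac{\alpha}{\phi_T''(t)}\Big),\qquad
\begin{aligned}\lambda_S\phi_S'(qt)+\lambda_T\phi_T'(qt)&=-\eta,\\ \lambda_S\phi_S'(t)+\lambda_T\phi_T'(t)&=1-\eta,\end{aligned}\tag{7}$$
where the last two equations determine $\nu>0$ and $\eta$. This is a smooth bijection onto the regular multipliers, with $r_0(1)=qt$ and $r_1(1)=t$. By the implicit function theorem, $r_j(u)$ and $\Gamma_\lambda(j-\eta;u)$ are smooth in $(\omega,u)$, including at $\alpha=0$ and $\alpha=1$.

**Proposition 4 (Redundant coordinates).** *Up to a positive factor independent of $u$, the map $w_{\theta(\omega)}$ depends only on the first $d$ coordinates of $\omega$. For two powers of exponent $k$, it is proportional to*
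$$g^{(k)}_\alpha(u)=(1-\alpha+\alpha u^{-k})^{-1/k},\qquad g_\alpha^{(0)}(u)=u^\alpha.$$

**Proof.** There is nothing to prove when $d=3$. A power generator of exponent $k$ satisfies $\phi'(tv)-\phi'(t)=t\phi''(t)\ell_k(v)$. Let the exponents be $k_S,k_T$, and substitute $r=tv$ in (2). By (7), we obtain
$$(1-\alpha)\ell_{k_S}(v)+\alpha\ell_{k_T}(v/u)=b,\qquad b=\frac{a-1+\eta}{\nu t}.$$
As $a$ runs over $[-\eta,1-\eta]$, the number $b$ runs over $[(1-\alpha)\ell_{k_S}(q)+\alpha\ell_{k_T}(q),\,0]$. Thus $w_\theta(u)/t$ is the average of $v$ over this interval, and it depends only on $(\alpha,q,u)$.

If $k_S=k_T=k$, the equation reads $\ell_k\{v/g_\alpha^{(k)}(u)\}=b$. Every solution is then a multiple of $g_\alpha^{(k)}$, and so is the average. ∎

The cases $k=0$ and $k=-1/2$ are the symmetric structural paths of KV. For KL/HD, take $\phi_S'(t)=\log t$ and $\phi_T'(t)=1-t^{-1/2}$. The structural path consists of the maps $G_b(u)=\exp\{2W_0(b\sqrt u)\}$, $0\le b<\infty$, where $W_0$ is the principal Lambert function. We add its endpoint $G_\infty(u)=u$.

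**Proposition 5 (Exact KL/HD weights).** *For KL/HD and regular $\theta$ with $\lambda_S,\lambda_T>0$, there are $0<b_1<b_0<\infty$ such that*
$$w_\theta(u)\ \propto\ \int_{b_1}^{b_0}G_b(u)\,\frac{db}{b^3}=u\big[K\{W_0(b_1\sqrt u)\}-K\{W_0(b_0\sqrt u)\}\big],\qquad K(v)=\frac1v+\frac1{2v^2}.\tag{8}$$
*For no $b\in[0,\infty]$ is $w_\theta/G_b$ constant on three distinct points.*

**Proof.** Put $b_*=\lambda_T/(2\lambda_S)$ and $b=b_*\exp\{(\lambda_T-a)/(2\lambda_S)\}$. Substitution shows that $r=(b_*/b)^2G_b(u)$ solves (2). Since $da=-2\lambda_S\,db/b$, equation (4) gives the integral in (8). With $v=W_0(b\sqrt u)$, we have $G_b/b^2=u/v^2$ and $db/b=(1+1/v)\,dv$, which evaluates it.

Now let primes denote derivatives in $\log u$. Direct differentiation gives
$$G_b'/G_b=\frac v{1+v},\qquad G_b''/G_b=\chi(G_b'/G_b),\qquad \chi(x)=\frac{x+x^3}2.$$
The second identity also holds for $b=0$ and $b=\infty$. The function $\chi$ is strictly convex on $[0,1]$, and $G_b'/G_b$ is strictly increasing in $b$. Jensen's inequality, under the probability measure proportional to $G_b(u)b^{-3}db$ on $[b_1,b_0]$, gives $w_\theta''/w_\theta>\chi(w_\theta'/w_\theta)$.

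At a critical point of $\log(w_\theta/G_b)$, the two logarithmic derivatives agree. The second derivative there is $w_\theta''/w_\theta-G_b''/G_b>0$. Every critical point is thus a strict local minimum, so there is at most one. Rolle's theorem finishes the proof. ∎

## 4. The tuning dimension

We now show that $d$ parameters are necessary. We first compute how many independent functions of $u$ arise by varying the response. We then realize these variations as curvature of $\Psi$ on one instance.

### 4.1 Rank of the response

**Lemma 6 (Rank of the response).** *For $0<\beta<1$, write $\bar\beta=1-\beta$ and $r=r_{(\bar\beta,\beta)}(a;u)$. At some $(\beta,a)$, the four functions*
$$r,\qquad \partial_ar,\qquad \partial_\beta r,\qquad \partial_a^2r$$
*of $u\in(0,\infty)$ span a space of dimension at least $d+1$.*

**Idea of the proof.** In the coordinates $\phi_S'(r)$ and $\phi_T'(r/u)$, linear dependence forces a Wronskian to vanish. This Wronskian is rational in $\beta$, so it also vanishes for $\beta$ outside $[0,1]$. Its leading coefficients at a pole and at $\beta=0$ give two differential equations, whose only common solutions are the power generators.

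**Proof.**

*Step 1: change of coordinates.* Define positive analytic functions $A$ on $I_S$ and $B$ on $I_T$ by
$$A\{\phi_S'(t)\}=t\phi_S''(t),\qquad B\{\phi_T'(t)\}=t\phi_T''(t).$$
The equation $t\phi''=c+k\phi'$ with $\phi'(1)=0$ has the unique solution $\phi'=c\ell_k$. Hence $\phi_S$ is a power of exponent $k$ if and only if $A$ is affine with slope $k$, and likewise for $\phi_T$ and $B$.

Put $x=\phi_S'(r)$, $y=\phi_T'(r/u)$ and $z=x-y$. As $u$ varies, $(x,y)$ traces bijectively the segment $\bar\beta x+\beta y=a$ in $I_S\times I_T$. On this segment, $x=a+\beta z$ and $y=a-\bar\beta z$. Define
$$\sigma=\bar\beta A(x)+\beta B(y),\qquad \tau=\bar\beta AA'(x)+\beta BB'(y),\qquad V=\frac{\sigma-\tau}{\sigma^2}.$$
Differentiating (2) gives $\partial_ar=r/\sigma$, $\partial_\beta r=rz/\sigma$ and $\partial_a\sigma=\tau/\sigma$. Hence $\partial_a^2r=rV/\sigma$. After multiplication by $\sigma/r$, the four functions become
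$$\sigma,\qquad1,\qquad z,\qquad V.$$
Their span always has dimension at least two, which settles the case $d=1$.

Differentiation along a segment is the operator $\partial=\beta\partial_x-\bar\beta\partial_y$, and
$$\partial\sigma=\beta\bar\beta(A'-B'),\qquad \partial^2\sigma=\beta\bar\beta(\beta A''+\bar\beta B'').\tag{9}$$

*Step 2: powers with different exponents.* Suppose $A'=k_S\ne k_T=B'$. On each segment, $\sigma$ has degree exactly one in $z$, and
$$\sigma-\tau=(1-k_S)\bar\beta A+(1-k_T)\beta B$$
has degree at most one. If $V$ is affine on a segment, the identity $\sigma-\tau=V\sigma^2$ therefore forces $\sigma-\tau=0$ there. If this happened on every segment, varying $\beta$ at fixed $(x,y)$ would give $k_S=k_T=1$. So $1,z,V$ are independent on some segment, which settles $d=2$.

*Step 3: the pole of the Wronskian.* Suppose the four functions are dependent on every segment. We must show that $A$ and $B$ are both affine. The functions $\partial^2\sigma$ and $\partial^2V$ are dependent on every segment, so
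$$\Delta:=\partial^2\sigma\,\partial^3V-\partial^3\sigma\,\partial^2V=0\qquad\text{on }(0,1)\times I_S\times I_T.$$
For fixed $(x,y)$, the quotient rule gives
$$\sigma^5\Delta=-24(\sigma-\tau)(\partial\sigma)^3\,\partial^2\sigma+\sigma\,p(\beta),$$
where $p$ is a polynomial. The right side is a polynomial in $\beta$ that vanishes on $(0,1)$, hence for all real $\beta$.

When $A(x)\ne B(y)$, evaluate it at $\beta=A/(A-B)$, where $\bar\beta=-B/(A-B)$ and $\sigma=0$. At this point $\beta\bar\beta\ne0$, and
$$\tau=-\frac{AB(A'-B')}{A-B},\qquad \partial^2\sigma=\beta\bar\beta\,\frac{AA''-BB''}{A-B}.$$
Together with (9), this shows that
$$\{A(x)-B(y)\}\{A'(x)-B'(y)\}\{AA''(x)-BB''(y)\}=0\qquad\text{on }I_S\times I_T.$$
By analyticity, one factor vanishes identically. If it is the first or the second, both $A$ and $B$ are affine. Otherwise $AA''$ and $BB''$ equal a common constant.

*Step 4: the limit $\beta\downarrow0$.* We have $\sigma=A+\beta(B-A)$ and $V=V_0(x)+\beta V_1(x,y)+O(\beta^2)$, where
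$$A^2V_1=(2A'-1)B-BB'+(\text{a function of }x).$$
These expansions may be differentiated in $(x,y)$. For $n=2,3$, they give
$$\partial^n\sigma=(-1)^n\beta B^{(n)}+O(\beta^2),\qquad \partial^nV=(-1)^n\beta\,\partial_y^nV_1+O(\beta^2).$$
Therefore
$$\Delta=\frac{\beta^2}{A^2}\{B''(BB')'''-B'''(BB')''\}+O(\beta^3).$$
Since $BB''$ is constant, $(BB')''=2B'B''$ and $(BB')'''=2(B'')^2+2B'B'''$. The expression in braces is thus $2(B'')^3$. It must vanish, so $B''=0$. The common constant is then zero, and $A''=0$ as well. ∎

### 4.2 A stratified instance

For a partition $C_0,\dots,C_n$ of the covariate space, define the *error profile* $e(h)\in[0,1]^{n+1}$ by $e_i(h)=\mathbb E[L_h\mid X\in C_i]$.

**Proposition 7 (Curvature of the robust risk).** *Every pairing has an instance in which $X$ is uniform on $[0,1]$, the label is a binary function of $X$, the ratio $\varrho$ is constant on each interval of a finite partition, and $P_T^\circ$ lies in the ambiguity set. On this instance $\Psi(h)=\Phi(e(h))$, where $\Phi$ has the following properties.*

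*On a closed ball $U\subset(0,1)^{n+1}$, the function $\Phi$ is smooth, concave and below one, and its gradient has positive entries. Write $\mathbf n=\nabla\Phi/|\nabla\Phi|$. There are $s_0>0$ and a subset $M$ of a level set $\{\Phi=\Phi^\circ\}$, whose closed $2s_0$-neighborhood lies in $U$, such that:*

*(a) the set $\mathbf n(M)$ contains a $d$-dimensional submanifold of the unit sphere;*

*(b) for $e\in M$ and any unit vector $v\neq\mathbf n(e)$, the point $e'=e+s_0\{\mathbf n(e)-v\}$ satisfies*
$$\Phi(e')>\Phi^\circ,\qquad \langle v,e'\rangle=\langle v,e\rangle-\tfrac12s_0|v-\mathbf n(e)|^2.$$

**Proof.**

*Step 1: the multiplier.* On the connected open set of $(\beta,a,\zeta)$ with $0<\beta<1$ and $a\pm\zeta\in I_{(\bar\beta,\beta)}$, define
$$\tilde w(u)=\frac12\int_{-1}^1r_{(\bar\beta,\beta)}(a+\zeta v;u)\,dv.$$
For $\zeta>0$, this equals $w_\theta(u)$ with $\theta=(\bar\beta,\beta,\zeta-a)/(2\zeta)$, and this change of variables is a diffeomorphism onto its image.

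The function $\tilde w(u)$ is analytic in the parameters and even in $\zeta$. Hence
$$\tilde w,\qquad \partial_a\tilde w,\qquad \partial_\beta\tilde w,\qquad 3\zeta^{-1}\partial_\zeta\tilde w$$
are analytic, and at $\zeta=0$ they reduce to the functions in Lemma 6. Some minor of order $d+1$, formed from their values at $d+1$ fixed points $u$, is therefore a nonzero analytic function. It cannot vanish throughout the nonempty open set where $a-\zeta<0<a+\zeta$.

We obtain a regular $\theta^\circ$ with $\lambda_S,\lambda_T>0$ and $0<\eta<1$, and distinct points $u_0,\dots,u_n$. On these points, $w_\theta$ and its three partial derivatives at $\theta^\circ$ span a space of dimension at least $d+1$. By adding points, we may assume that $u_0=1$ and that there are points on both sides of $1$. Since $0<\eta<1$, we have $r_0(1)<1<r_1(1)$.

*Step 2: the anchors and radii.* Choose $\pi_1,\dots,\pi_n>0$ with $\sum\pi_i=\sum\pi_iu_i=1$. For small $\gamma>0$, take intervals $C_i$ of lengths $p_0=1-\gamma$ and $p_i=\gamma\pi_i$, and set $\varrho=u_i$ on $C_i$.

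Let $r^\circ$ equal $r_1(u_i)$ on a fraction $e_i^\circ$ of $C_i$ and $r_0(u_i)$ on the rest. Take $e_i^\circ=1/2$ for $i\ge1$, and choose $e_0^\circ$ so that $\mathbb Er^\circ=1$. Set $\rho_S=D_S(r^\circ)$ and $\rho_T=D_T(r^\circ)$. As $\gamma\downarrow0$,
$$e_0^\circ\to\frac{1-r_0(1)}{r_1(1)-r_0(1)}\in(0,1),$$
and both radii have positive limits. Meanwhile $D_S(\varrho)\to0$ and $D_T(\varrho)=0$. For small $\gamma$, Assumption 2 therefore holds with $\bar r=\varrho$.

*Step 3: curvature.* The dual objective depends on $h$ only through $e=e(h)$, and it is affine in $e$ where finite. Write it as $f_e$, so that $\Phi=\min_\theta f_e$ is concave on $(0,1)^{n+1}$. Near $\theta^\circ$,
$$\nabla_\theta\,\Gamma_\lambda(j-\eta;u)=-\big(\phi_S(r_j),\ u\phi_T(r_j/u),\ r_j\big).$$
Step 2 thus gives $\nabla f_{e^\circ}(\theta^\circ)=0$.

Differentiating again, the Hessian $H$ of $f_{e^\circ}$ at $\theta^\circ$ is a positive combination of the outer squares of the vectors
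$$\big(\phi_S'\{r_j(u_i)\},\ \phi_T'\{r_j(u_i)/u_i\},\ 1\big).$$
Their first two coordinates lie on the parallel lines $\lambda_Sx+\lambda_Ty=j-\eta$, with at least two distinct points on each. The vectors therefore span $\mathbb R^3$, and $H$ is positive definite.

The implicit function theorem gives a smooth critical point $\theta(e)$ of $f_e$ for $e$ near $e^\circ$. By convexity, it is a minimizer. Hence $\Phi$ is smooth there, $\Phi<1$ by the identities in Lemma 2, and
$$\nabla\Phi(e)=\big(p_iw_{\theta(e)}(u_i)\big)_i,\qquad \nabla^2\Phi(e^\circ)=-J^\top H^{-1}J,$$
where $J$ has columns $p_i\nabla_\theta w_\theta(u_i)$, evaluated at $\theta^\circ$.

Let $\Pi$ be the orthogonal projection onto $\nabla\Phi(e^\circ)^\perp$. Along the level set through $e^\circ$, the differential of $\mathbf n$ at $e^\circ$ is $-\Pi J^\top H^{-1}J\Pi/|\nabla\Phi|$. Since $H$ is positive definite, its rank is that of $J\Pi$. By Step 1, the rows of $J$ together with $\nabla\Phi(e^\circ)$ span at least $d+1$ dimensions, so this rank is at least $d$.

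Take a small ball $U$ centered at $e^\circ$, put $\Phi^\circ=\Phi(e^\circ)$, and let $M$ be the part of the level set in the concentric ball of half the radius. The map $\mathbf n$ embeds a small $d$-dimensional submanifold of $M$, which proves (a).

*Step 4: separation.* Let $\delta=|v-\mathbf n(e)|$. Then $\langle\mathbf n,\mathbf n-v\rangle=\delta^2/2=-\langle v,\mathbf n-v\rangle$, which gives the equality in (b). Taylor's theorem gives
$$\Phi(e')\ge\Phi^\circ+\tfrac12s_0\delta^2\min_U|\nabla\Phi|-Cs_0^2\delta^2,$$
where $C$ depends only on $\Phi$ and $U$. Any sufficiently small $s_0$ has the required properties. ∎

### 4.3 Classification of the pairings

**Theorem 8 (Tuning dimension).** *The tuning dimension of a pairing is one if its generators are powers with the same exponent, two if they are powers with different exponents, and three otherwise.*

*Moreover, on the instance of Proposition 7, every family with fewer than $d$ parameters fails as follows: some class has a unique robust minimizer, and this classifier minimizes none of the family's weighted risks.*

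**Proof.** Freeze the last $3-d$ coordinates of $\omega$. By Theorem 3 and Proposition 4, the maps $w_{\theta(\omega)}$ form a $d$-parameter family that is exact for every instance.

Conversely, let $\{g_\xi\}$ have fewer than $d$ parameters, and work on the instance of Proposition 7. Let $v_\xi$ be the unit vector proportional to $(p_ig_\xi(u_i))_i$. Then $R_{g_\xi}(h)$ is a positive multiple of $\langle v_\xi,e(h)\rangle$. The set $\{v_\xi\}$ is a locally Lipschitz image of a subset of $\mathbb R^{d-1}$, so its $d$-dimensional Hausdorff measure is zero. By (a), it omits $\mathbf n(e)$ for some $e\in M$.

Every point of $[0,1]^{n+1}$ is the profile of a classifier. Choose $h^\star$ with profile $e$, and put
$$\mathcal H=\{h^\star\}\cup\{h:e(h)\in U,\ \Psi(h)>\Phi^\circ\}.$$
The unique robust minimizer is $h^\star$, and $\Psi(h^\star)<1$. By (b), for every $\xi$ some member of $\mathcal H$ has strictly smaller $R_{g_\xi}$ than $h^\star$. ∎

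Say that a pairing has a *single-ball representation* if every instance admits a one-parameter family $\{g_\xi\}$, convex generators $\psi_\xi$ and radii $\rho_\xi\geq0$ such that, for every classifier $h$,
$$\Psi(h)=\min_\xi\ \sup\{\mathbb E_QL_h:\ Q\ll P_\xi,\ D_{\psi_\xi}(Q\Vert P_\xi)\le\rho_\xi\},\qquad dP_\xi\propto g_\xi(\varrho)\,dP_S.$$
The generators $\psi_\xi$ need not be related to $\phi_S$ or $\phi_T$.

**Corollary 9 (Rigidity of the single-ball representation).** *A pairing has a single-ball representation if and only if its generators are powers with the same exponent.*

**Proof.** Suppose that $d>1$ and that such a representation exists. Take $\mathcal H$ and $h^\star$ from Theorem 8, and let $\xi$ attain the minimum for $h^\star$. Some other $h\in\mathcal H$ has smaller $R_{g_\xi}$. The worst-case error over one ball is nondecreasing in the error at its center (Hu et al., 2018, Theorem 1). Hence $\Psi(h)\le\Psi(h^\star)$, contradicting uniqueness.

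The converse extends the argument of KV (Section 3.2 and Appendix F). Rescale the generators and radii so that $\phi_S=\phi_T=\phi$ with $\phi'=\ell_k$. Put $g=g_\alpha^{(k)}(\varrho)$, $Z=\mathbb Eg$ and $dP_\alpha=(g/Z)\,dP_S$. Then
$$(1-\alpha)\ell_k(r)+\alpha\ell_k(r/\varrho)=Z^{-k}\ell_k(rZ/g)+\ell_k(1/Z).$$
Integrate first in $r$ and then under $P_S$. On probability densities, $(1-\alpha)D_S+\alpha D_T$ equals $Z^{-k}D_\phi(\cdot\Vert P_\alpha)$ plus a constant, which is finite by Assumption 2.

The averaged constraint $(1-\alpha)(D_S-\rho_S)+\alpha(D_T-\rho_T)\le0$ thus defines a ball containing the ambiguity set. Choose $\alpha$ so that an optimal $\lambda$ in (1) is a nonnegative multiple of $(1-\alpha,\alpha)$. Weak duality bounds the value over that ball by $\Psi(h)$. ∎

## 5. The number of weighted fits

A *weighted fit* takes a nonzero integrable weight $w(x,y)\ge0$ and returns a minimizer of $\mathbb E[wL_h]$ over $\mathcal H$. Consider deterministic procedures that know the instance, access $\mathcal H$ only through weighted fits, and output one of the returned classifiers. The weights may depend on earlier answers and need not be functions of $\varrho$.

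Fix $\kappa>0$. Let $N(\varepsilon)$ be the least number of fits that guarantees robust risk at most $\min_{\mathcal H}\Psi+\varepsilon$. The guarantee must hold under arbitrary tie-breaking, for every finite class whose members satisfy $R_S(h)\ge\kappa$ and $\Psi(h)\le1-\kappa$.

**Theorem 10 (Oracle complexity).** *Let $0<\varepsilon<1$.*

1. *If $\varrho$ is bounded away from zero and infinity, then $N(\varepsilon)\le C\varepsilon^{-d/2}$. The weights can be fixed in advance.*
2. *For the instance of Proposition 7 and all sufficiently small $\kappa$, we have $N(\varepsilon)\ge c\,\varepsilon^{-d/2}$.*

*The positive constants depend only on the pairing, the instance and $\kappa$.*

**Idea of the proof.** Missing the correct weight by $\delta$ costs order $\delta^2$ in robust risk. The correct weights form a $d$-dimensional set, which must therefore be covered at scale $\sqrt\varepsilon$.

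**Proof.**

*Step 1: a compact parameter box.* Suppose $u_-\le\varrho\le u_+$, where $0<u_-\le1\le u_+$. Let $h^\star$ be a robust minimizer, and let $\theta(\omega^\star)$ minimize $f_{h^\star}$, with $\omega^\star=(\alpha,q,t)$. Lemma 2 and (3) give
$$\kappa/u_+\le qt<t\le1/(\kappa u_-).$$
By (5), $\lambda_S+\lambda_T\le1/s$. Subtracting the two equations in (7) then shows that $\phi'(t)-\phi'(qt)\ge s$ for one of the two generators. Hence $q$ is bounded away from one. It follows that $\omega^\star$ lies in a compact box $\Omega_0=[0,1]\times[q_-,q_+]\times[t_-,t_+]\subset\Omega$ that does not depend on $\mathcal H$.

*Step 2: the upper bound.* On $\Omega_0$, the second derivatives of $\omega\mapsto f_h(\theta(\omega))$ are bounded uniformly in $h$. Place a grid of mesh $\delta$, including the endpoints, on each of the first $d$ coordinates. Fit the corresponding $O(\delta^{-d})$ weights.

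Round the first $d$ coordinates of $\omega^\star$ to the grid, and call the result $\omega$. All partial derivatives of $f_{h^\star}\circ\theta$ vanish at $\omega^\star$, except possibly the first when $\alpha\in\{0,1\}$. In that case rounding leaves $\alpha$ unchanged. By Proposition 4, one of the returned classifiers, say $\hat h$, minimizes $R_{w_{\theta(\omega)}}$. Therefore
$$\Psi(\hat h)\le f_{\hat h}(\theta(\omega))\le f_{h^\star}(\theta(\omega))\le\Psi(h^\star)+C'\delta^2.$$
Take $\delta$ to be a small multiple of $\sqrt\varepsilon$, and output the returned classifier with the smallest $\Psi$.

*Step 3: answering arbitrary fits.* Now work on the instance of Proposition 7. Take $\kappa$ so small that all profiles in $U$ satisfy the two risk restrictions. Since the label is a function of $x$, every weight is a function of $x$.

Lyapunov's theorem states that the range of a finite atomless vector measure is compact and convex. By compactness, every weighted risk attains its minimum on
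$$\mathcal H_0=\{h:e(h)\in U,\ \Psi(h)\ge\Phi^\circ\}.$$
Run a procedure for at most $N$ fits, answering each with such a minimizer. Let $w_1,\dots,w_N$ be its weights, and let $v_j$ be the unit vector proportional to $(\int_{C_i}w_j)_i$.

By convexity of the range on each $C_i$, every profile $e$ is realized by a classifier satisfying
$$\mathbb E[w_jL_h]=\sum_ie_i\int_{C_i}w_j\qquad\text{for all }j.\tag{10}$$

*Step 4: hiding a better classifier.* By (a), the set $\mathbf n(M)$ contains a bi-Lipschitz image of a $d$-dimensional cube. It therefore contains $N+1$ points at mutual distances at least $2\delta$, where $\delta=c_1N^{-1/d}$ and $c_1\in(0,1]$ depends only on the instance. One of these points, $\mathbf n(e)$, is at distance at least $\delta$ from every $v_j$.

Let $h^\star$ satisfy (10) with profile $e^\star=e-\tfrac14s_0\delta^2\,\mathbf n(e)\in U$. Concavity gives
$$\Psi(h^\star)\le\Phi^\circ-\tfrac14s_0\delta^2\min_U|\nabla\Phi|.$$
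For each $j$, property (b) gives a profile $e_j'\in U$ with $\Phi(e_j')>\Phi^\circ$ and
$$\langle v_j,e_j'\rangle\le\langle v_j,e\rangle-\tfrac12s_0\delta^2<\langle v_j,e^\star\rangle.$$
Realizing $e'_j$ as in (10), we see that $h^\star$ has strictly larger $w_j$-risk than the $j$th answer.

All the answers are therefore valid for the finite class consisting of those answers and $h^\star$. On this class, the procedure outputs a member of $\mathcal H_0$, whose excess robust risk is at least $c_2N^{-2/d}$ for a constant $c_2>0$. This proves the lower bound. ∎

## 6. Discussion

Under the zero–one loss, the second anchor acts through covariate reweighting, and the pairing determines how rich that reweighting must be. For KL/KL and HD/HD, the structural paths of KV contain the loss-aware solution. For KL/HD, the solution needs two parameters, the endpoints of a segment of the Lambert-$W$ path. Symmetry of the pairing does not explain this difference, since Jensen–Shannon at both anchors needs three parameters. The reductions come from the homogeneity of the power generators.

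The results have three limitations. First, the lower bounds are worst-case statements. Their instance has bounded overlap and satisfies the target-feasibility assumption of KV under covariate shift, but a particular hypothesis class may need fewer weights. Second, Theorem 10 counts exact population fits and does not address the cost of one fit or of estimating $\varrho$. Third, the classification uses analyticity, so it does not cover nonsmooth generators such as total variation. We leave those generators, and the corresponding question for more than two anchors, open.

## Appendix A. Singular adversaries

Let $Q=rP_S+Q^s$, where the singular part $Q^s$ has mass $m$. The extended divergence constraints are
$$D_S(r)+m\phi_S'(\infty)\le\rho_S,\qquad D_T(r)+m\phi_T'(\infty)\le\rho_T.$$

**Lemma 11 (Singular mass does not raise the robust error).** *If $R_S(h)>0$, then $\mathbb E_QL_h\le\Psi(h)$ for every probability law $Q$ satisfying these constraints.*

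**Proof.** We may assume $\Psi(h)<1$. By Lemma 2, a minimizer $\theta$ of $f_h$ satisfies $1-\eta<\lambda_S\phi_S'(\infty)+\lambda_T\phi_T'(\infty)$. Hence
$$\begin{aligned}\mathbb E_QL_h&\le\eta+\mathbb E[r(L_h-\eta)]+(1-\eta)m\\ &\le\eta+\mathbb E\,\Gamma_\lambda(L_h-\eta;\varrho)+\lambda_S\{D_S(r)+m\phi_S'(\infty)\}+\lambda_T\{D_T(r)+m\phi_T'(\infty)\},\end{aligned}$$
which is at most $f_h(\theta)=\Psi(h)$. ∎
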